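# Packing Arborescences under Exact Weighted-Degree Constraints

Claude

*Autonomous unpublished manuscript*

**Key-words:** Directed network design; Arborescence packing; Weighted degree constraints; Iterative rounding; Hardness of approximation.

## Abstract

We study the problem of packing a maximum number of edge-disjoint spanning arborescences in an $n$-node directed graph so that the edges used out of each node $v$ have total weight at most $b(v)$. The bounds may not be violated. We ask how the approximability depends on the number $\beta$ of edges that are guaranteed to fit into each bound. For integral $\beta\ge 2$ and instances with $\mathsf{opt}=\omega(\log n)$ we give the exact answer: unless P=NP, the best asymptotic ratio is $1-1/\beta$ for unit weights and $1-2/\beta$ for arbitrary weights. Our algorithm attains these ratios up to an additive term $O(\sqrt{\mathsf{opt}\cdot\log n})$. Half of these ratios can be attained for every value of $\mathsf{opt}$, up to rounding down. With no restriction on the weights, it is NP-hard to distinguish $\mathsf{opt}\ge n^{1-\varepsilon}$ from $\mathsf{opt}=0$. Hence the guarantee $\lfloor \mathsf{opt}/36\rfloor$ stated by Nutov needs such a restriction, unless P=NP.

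The main tool is a rounding theorem for intersecting supermodular requirements. It exceeds each degree bound by at most $2+\varepsilon$ times the largest weight of an edge leaving the node, and loses $O(\varepsilon^{-1}\log n)$ in every requirement. For small $\varepsilon$ some loss is unavoidable.

## 1 Introduction

### 1.1 Problem definition

Algorithms for degree constrained network design usually meet the connectivity requirements and exceed the degree bounds. When a bound is a number of ports or the charge of a battery, it cannot be exceeded, and one has to give up connectivity instead. We study how much has to be given up in the case of rooted connectivity.

Graphs are directed and may have parallel edges, and $n=|V|\ge2$. For an edge set $F$, let $\delta_F(S)$ and $\delta_F^{in}(S)$ be the sets of edges of $F$ that leave and enter $S\subseteq V$, respectively. For a vector $x$ on the edges let $x(F)=\sum_{e\in F}x_e$. A graph is *$k$-edge-outconnected from $r$* if at least $k$ edges enter every non-empty $S\subseteq V\setminus\{r\}$. By Edmonds' theorem [3], this holds exactly when the graph contains $k$ edge-disjoint spanning arborescences rooted at $r$. The following problem was studied by Nutov [13].

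> **Weighted Degree Constrained Maximum Arborescence Packing (WDCMAP)**
>
> *Instance:* A graph $G=(V,E)$, a root $r$, edge-weights $w_e\ge0$, and bounds $b(v)\ge 0$ for the nodes of a set $B\subseteq V$.
>
> *Objective:* Among all $F\subseteq E$ with $w(\delta_F(v))\le b(v)$ for every $v\in B$, maximize the number $k$ such that $(V,F)$ is $k$-edge-outconnected from $r$.

The optimal value is denoted by $\mathsf{opt}$. In instances with unit weights the bounds are integers. Let $w_{\max}(v)$ be the largest weight of an edge leaving $v$, or $0$ if there is no such edge.

**Definition 1.1** *An instance is* $\beta$-light *if $\beta\cdot w_{\max}(v)\le b(v)$ for every $v\in B$.*

Every instance becomes $1$-light once its unusable edges are deleted. For unit weights, $\beta$ is essentially the smallest degree bound.

Our rounding theorem applies to more general requirements. An integer valued function $f$ on the non-empty subsets of $V$ is *intersecting supermodular* if $f(X)+f(Y)\le f(X\cap Y)+f(X\cup Y)$ whenever $X\cap Y\neq\emptyset$. Negative values are allowed, and $f$ is given by a polynomial time evaluation oracle. Being $k$-edge-outconnected from $r$ is expressed by the intersecting supermodular function $f_k$ with $f_k(S)=k$ if $r\notin S$ and $f_k(S)=0$ otherwise. Let $P(f,b)$ be the polytope

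$$
\begin{array}{rcll}
x(\delta^{in}_E(S))&\ge& f(S)&\text{for all }\emptyset\ne S\subseteq V\\
\sum_{e\in\delta_E(v)}w_ex_e&\le& b(v)&\text{for all }v\in B\\
0\le x_e&\le&1&\text{for all }e\in E.
\end{array}
$$

### 1.2 Our results

We first show that some restriction on the weights is needed.

**Theorem 1.1** *For every fixed $\varepsilon>0$ it is NP-hard to distinguish instances of* WDCMAP *with $\mathsf{opt}\ge n^{1-\varepsilon}$ from instances with $\mathsf{opt}=0$.*

In [13, Theorem 1.6] it is stated that a solution of value $\lfloor\mathsf{opt}/36\rfloor$ can always be found in polynomial time. By Theorem 1.1 this is false unless P=NP. The proof in [13] scales the bounds down and calls a bicriteria algorithm, which begins by deleting every edge heavier than the bound of its tail. The scaled optimal solution may use such edges, so the LP may become infeasible. The argument is valid for sufficiently light instances, and the bicriteria algorithms of [13] are not affected.

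This raises the question of how light the edges must be, and what ratio is then possible. Our two main theorems answer it. Throughout the paper let

$$
\gamma=\begin{cases}1&\text{for unit weights}\\ 2&\text{for arbitrary weights}\end{cases}
\qquad\text{and}\qquad \rho=1-\frac{\gamma}{\beta}\ .
$$

**Theorem 1.2** *For every rational $\beta\ge\gamma$,* WDCMAP *on $\beta$-light instances admits a polynomial time algorithm that computes a feasible solution of value at least*

$$
\max\left\{\rho\cdot\mathsf{opt}-26\sqrt{\mathsf{opt}\cdot\log_2(6n)}\ ,\ \ \lfloor \rho\cdot\mathsf{opt}/2\rfloor\right\}.
$$

**Theorem 1.3** *For every integer $\beta\ge\gamma$ and every $\varepsilon>0$ there is $\eta>0$ for which the following is NP-hard: given a $\beta$-light instance and an integer $k\ge n^{\eta}$, distinguish $\mathsf{opt}\ge k$ from $\mathsf{opt}\le(\rho+\varepsilon)k$. For $\beta=\gamma$ it is NP-hard even to distinguish $\mathsf{opt}\ge k$ from $\mathsf{opt}=0$.*

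Thus for integral $\beta$ and $\mathsf{opt}=\omega(\log n)$ the approximation threshold is exactly $\rho$; see Table 1. The theorems also determine when a guarantee of the form $\lfloor \mathsf{opt}/O(1)\rfloor$ is possible. For unit weights it is possible if all bounds are at least $2$, and it is NP-hard if the bound $1$ is allowed. For arbitrary weights it is possible for every fixed $\beta>2$, and it is NP-hard for $\beta=2$.

| weights | method of [13] | here, every $\mathsf{opt}$ | here, $\mathsf{opt}=\omega(\log n)$ | NP-hard (integral $\beta$) |
|---|---|---|---|---|
| unit | $1-3/\beta$ | $(1-1/\beta)/2$ | $1-1/\beta-o(1)$ | $1-1/\beta+\varepsilon$ |
| arbitrary | $1-4/\beta$ | $(1-2/\beta)/2$ | $1-2/\beta-o(1)$ | $1-2/\beta+\varepsilon$ |

Table 1: Ratios for $\beta$-light instances. Solution values are rounded down. The column for [13] is explained in Section 1.3.

The exponent in Theorem 1.1 is optimal. A feasible solution has at most $2n$ edges that weigh more than a third of the bound of their tail. After deleting all such edges from $G$, Theorem 1.2 with $\beta=3$ gives a solution of value at least $\lfloor(\mathsf{opt}-2n)/6\rfloor$.

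We derive Theorem 1.2 from the following rounding theorem. Part (i) gives the optimal ratios, and part (ii) is used for small values of $\mathsf{opt}$.

**Theorem 1.4** *Let $f$ be intersecting supermodular, let $P(f,b)\ne\emptyset$, and let $0<\varepsilon\le1$ be rational. Each of the following can be computed in polynomial time.*

*(i) A set $F\subseteq E$ such that for all $\emptyset\neq S\subseteq V$ and all $v\in B$*
$$|\delta_F^{in}(S)|\ge f(S)-\lceil 12/\varepsilon\rceil\log_2(6n)\qquad\text{and}\qquad w(\delta_F(v))\le b(v)+(2+\varepsilon)w_{\max}(v).$$

*(ii) A set $F\subseteq E$ such that for all $\emptyset\neq S\subseteq V$ and all $v\in B$*
$$|\delta_F^{in}(S)|\ge f(S)\qquad\text{and}\qquad w(\delta_F(v))\le 2b(v)+2w_{\max}(v).$$

*In both parts the degree inequality is strict if $w_{\max}(v)>0$.*

For unit weights, [13] rounds with degrees at most $b(v)+3$. Part (i) lowers this to $b(v)+1$ at a small cost in connectivity.

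**Corollary 1.5** *For unit weights and positive integral bounds, if $P(f_k,b)\neq\emptyset$ then one can compute in polynomial time a spanning subgraph that is $(k-O(\sqrt{k\log n}))$-edge-outconnected from $r$ and has outdegree at most $b(v)+1$ at every $v\in B$.*

By Theorem 1.3 with $\beta=1$, the term $+1$ cannot be removed unless P=NP. The next statement shows that the loss in connectivity cannot be removed entirely either. This applies to Corollary 1.5, and to Theorem 1.4(i) with $\varepsilon\le1/50$.

**Proposition 1.6** *There is an instance with unit weights and positive integral bounds such that $P(f_2,b-1/50)\ne\emptyset$, but every $2$-edge-outconnected spanning subgraph has outdegree at least $b(v)+2$ at some $v\in B$.*

We do not know whether the dependence on $n$ in Theorem 1.4(i) is necessary. In particular, we leave open whether the ratio $\rho$ can be approached when $\mathsf{opt}=O(\log n)$.

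### 1.3 Previous and related work

Iterative rounding is due to Jain [8]. It was extended to degree constraints by Lau, Naor, Salavatipour, and Singh [11] and by Singh and Lau [16]; see the book [12]. Weighted degrees in undirected graphs were studied by Fukunaga and Nagamochi [5].

For directed graphs with intersecting supermodular requirements and unit weights, Bansal, Khandekar, and Nagarajan [2] obtained degrees $b(v)+4$. Nutov [13] improved this to $b(v)+3$, and obtained weighted degrees $6b(v)$ together with a constant ratio for the cost. The counting argument in [13, Section 7] also works with weights, and then gives $b(v)+4w_{\max}(v)$. Applying these additive bounds to a scaled LP gives the ratios attributed to [13] in Table 1. They hold for every value of $\mathsf{opt}$, so they remain preferable when $\mathsf{opt}$ is small and $\beta$ is large.

The variant of WDCMAP in which an edge may be used repeatedly is the maximum lifetime broadcast problem studied by Nutov and Segal [14]. Our hardness results hold for this variant as well.

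Additive losses in connectivity were used for the undirected $k$-edge-connected subgraph problem by Hershkowitz, Klein, and Zenklusen [7], and by Kumar and Swamy [10], who also treat degree bounds. Their algorithms relax individual cuts that are nearly satisfied. We instead lower all requirements at once, which preserves intersecting supermodularity, and we show that each lowering halves the number of undecided edges.

Paying an additive term for each halving is an idea of Karmarkar and Karp [9]. Our rule for releasing a node, and the classification of tight sets by whether they contain a constrained node, follow [2, 13]. Lemma 5.2 below is a standard use of Label Cover, similar to the one in [4].

## 2 Proof of Theorem 1.2

Here we assume Theorem 1.4. We may suppose that $k=\mathsf{opt}\ge1$ is known, by trying all $k\le|E|$ and keeping the best feasible solution found. For $0\le\theta\le1$, multiplying the characteristic vector of an optimal solution by $\theta$ shows that

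$$P(f_{\lfloor\theta k\rfloor},\theta b)\ne\emptyset. \tag{1}$$

Nodes with no leaving edge satisfy their bounds trivially, and we ignore them. For unit weights we then have $b(v)\ge\beta$.

**The first bound.** Let $L=\log_2(6n)$, $\varepsilon=1/\lceil\sqrt{k/L}\,\rceil$, and $\theta=\rho-\varepsilon/\beta$. Note that $\varepsilon k\le\sqrt{kL}$. If $k<L$ or $\theta\le0$, then $\rho k-26\sqrt{kL}\le0$ and there is nothing to prove. Otherwise, apply Theorem 1.4(i) to (1). For arbitrary weights,

$$w(\delta_F(v))\le\Big(1-\frac{2+\varepsilon}{\beta}\Big)b(v)+(2+\varepsilon)\frac{b(v)}{\beta}=b(v).$$

For unit weights, $\theta b(v)\le b(v)-1-\varepsilon$. Hence $|\delta_F(v)|<b(v)+1$, and so $|\delta_F(v)|\le b(v)$. In both cases the value of $F$ is at least

$$\lfloor\theta k\rfloor-12L/\varepsilon\ \ge\ \rho k-\sqrt{kL}-1-12(\sqrt{kL}+L)\ \ge\ \rho k-26\sqrt{kL}.$$

**The second bound.** Apply Theorem 1.4(ii) to (1) with $\theta=\rho/2$. The value of $F$ is at least $\lfloor\rho k/2\rfloor$. For arbitrary weights, $w(\delta_F(v))\le\rho b(v)+2b(v)/\beta=b(v)$. For unit weights, $|\delta_F(v)|<\rho b(v)+2\le b(v)+1$. This proves Theorem 1.2.

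To prove Corollary 1.5, define $\varepsilon$ from $k$ as above and multiply a point of $P(f_k,b)$ by $\theta=1-\varepsilon$. This gives (1). Theorem 1.4(i) yields connectivity at least $k-26\sqrt{kL}$ and degrees $|\delta_F(v)|<(1-\varepsilon)b(v)+2+\varepsilon\le b(v)+2$.

## 3 The algorithms (Proof of Theorem 1.4)

The algorithms maintain a set $J$ of chosen edges, a set $A$ of undecided edges, and an integer $D\ge0$ by which all requirements have been lowered. Let $T$ denote the set of tails of the edges in $A$. We will always have $T\subseteq B$. Put $\alpha=1$ in part (i) and $\alpha=2$ in part (ii). The residual polytope $P(J,A,D)\subseteq\mathbb R^A$ is

$$
\begin{array}{rcll}
x(\delta^{in}_A(S))&\ge& f(S)-|\delta_J^{in}(S)|-D&\text{for all }\emptyset\ne S\subseteq V\\
\sum_{e\in\delta_A(v)}w_ex_e&\le& b(v)-w(\delta_J(v))/\alpha&\text{for all }v\in T\\
0\le x_e&\le&1&\text{for all }e\in A.
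\end{array}
$$

The right-hand side of the first constraint is an intersecting supermodular function of $S$. These constraints can therefore be separated by minimizing, for each node, a submodular function over the sets that contain it. Hence a basic solution can be computed in polynomial time [6]. A set $S$ is *tight* for $x$ if its constraint holds with equality. The following statement is proved in Section 4.

**Theorem 3.1** *Let $A\ne\emptyset$, and let $x$ be a basic solution of $P(J,A,D)$ with $0<x_e<1$ for all $e\in A$. Then $|A|\le3n$. Moreover, there are integers $p\ge m\ge0$ such that $p\le x(A)$, $p\le|A|/2$, there exist $m$ pairwise disjoint tight sets, and*

$$|A|<2|T|+p+m. \tag{2}$$

### 3.1 Rounding with a loss in connectivity

> **Algorithm for Theorem 1.4(i)**
>
> *Initialization:* $J\leftarrow$ the edges with tail outside $B$; $A\leftarrow E\setminus J$; $D\leftarrow0$; $C\leftarrow\lceil12/\varepsilon\rceil$.
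>
> *While* $A\ne\emptyset$, compute a basic solution $x\in P(J,A,D)$ and perform the first step that applies:
>
> 1. If $x_e\in\{0,1\}$ for some $e\in A$, remove $e$ from $A$, and add it to $J$ if $x_e=1$.
> 2. If $\sum_{e\in\delta_A(v)}(1-x_e)<2+\varepsilon$ for some $v\in T$, move $\delta_A(v)$ from $A$ to $J$.
> 3. Otherwise set $D\leftarrow D+C$.
>
> *Return* $F\leftarrow J$.

The initial polytope contains the restriction to $A$ of any point of $P(f,b)$. After each step, the restriction of $x$ to the new set $A$ satisfies the new system. So the system is always feasible. When $A=\emptyset$ this says that $|\delta_F^{in}(S)|\ge f(S)-D$ for all non-empty $S$.

**Lemma 3.2** *Step 3 is performed at most $\log_2(6n)$ times.*

**Proof:** Let $A_i,J_i,x^i$ be the values of $A,J,x$ when Step 3 is performed for the $i$th time. Then $x^i\in P(J_i,A_i,(i-1)C)$. We have $|A_1|\le3n$ and $A_i\ne\emptyset$, so it suffices to show that $|A_{i+1}|\le|A_i|/2$.

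Apply Theorem 3.1 to $x=x^{i+1}$, with $A=A_{i+1}$ and $J=J_{i+1}$. Since Step 2 does not apply,

$$(2+\varepsilon)|T|\le|A|-x(A)\le|A|-p<2|T|+m .$$

Thus $|T|<m/\varepsilon$. Substituting $p\le|A|/2$ in (2) gives

$$|A|<4|T|+2m\le 6m/\varepsilon. \tag{3}$$

Let $S$ be tight for $x$. Then $f(S)-|\delta_J^{in}(S)|-iC=x(\delta_A^{in}(S))\ge0$. Since $J_i\subseteq J$,

$$|\delta^{in}_{A_i}(S)|\ge x^i(\delta^{in}_{A_i}(S))\ge f(S)-|\delta_{J_i}^{in}(S)|-(i-1)C\ge C .$$

No edge enters two disjoint sets, so $m\le|A_i|/C\le\varepsilon|A_i|/12$. By (3), $|A|\le|A_i|/2$. $\square$

Steps 1 and 2 decrease $|A|$. Hence the algorithm stops after polynomially many iterations, with $D\le C\log_2(6n)$.

**Lemma 3.3** *The set $F$ satisfies the degree inequalities of Theorem 1.4(i).*

**Proof:** Let $v\in B$ have a leaving edge, and consider the iteration in which $\delta_A(v)$ becomes empty. If Step 1 is performed, then $w(\delta_F(v))\le b(v)$ by the degree constraint of $v$. If Step 2 is performed, then with $J$ and $A$ as at the start of the iteration,

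$$w(\delta_F(v))=w(\delta_J(v))+\sum_{e\in\delta_A(v)}w_ex_e+\sum_{e\in\delta_A(v)}w_e(1-x_e)\le b(v)+w_{\max}(v)\sum_{e\in\delta_A(v)}(1-x_e).$$

The last sum is less than $2+\varepsilon$. $\square$

### 3.2 Rounding with no loss in connectivity

For part (ii) we use $\alpha=2$, keep $D=0$, and replace the three steps by the following two.

> 1. If $x_e=0$ or $x_e\ge1/2$ for some $e\in A$, remove $e$ from $A$, and add it to $J$ if $x_e\ge1/2$.
> 2. Otherwise choose $v\in T$ with $\sum_{e\in\delta_A(v)}(1-2x_e)<2$, and move $\delta_A(v)$ from $A$ to $J$.

The node in Step 2 exists, because $m\le p\le x(A)$ and (2) give $|A|-2x(A)<2|T|$. Adding $e$ to $J$ in Step 1 lowers the residual bound of its tail by $w_e/2\le w_ex_e$. So the system stays feasible as before, and the output $F$ meets all requirements.

Consider the iteration in which $\delta_A(v)$ becomes empty. At its start, $w(\delta_J(v))+2\sum_{e\in\delta_A(v)}w_ex_e\le2b(v)$. If Step 1 is performed, this gives $w(\delta_F(v))\le2b(v)$. If Step 2 is performed, then all the numbers $1-2x_e$ are positive, and

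$$w(\delta_F(v))\le2b(v)+\sum_{e\in\delta_A(v)}w_e(1-2x_e)\le 2b(v)+w_{\max}(v)\sum_{e\in\delta_A(v)}(1-2x_e).$$

The last sum is less than $2$. This proves Theorem 1.4, given Theorem 3.1.

## 4 Sparseness of basic solutions (Proof of Theorem 3.1)

Let $x$ be as in Theorem 3.1, and let $\chi(S)\in\mathbb R^A$ be the characteristic vector of $\delta_A^{in}(S)$. Suppose that two tight sets $X,Y$ intersect. By supermodularity and $x>0$, the sets $X\cap Y$ and $X\cup Y$ are tight, and no edge of $A$ joins $X\setminus Y$ and $Y\setminus X$. Hence $\chi(X)+\chi(Y)=\chi(X\cap Y)+\chi(X\cup Y)$.

By the standard uncrossing argument [8, 12], it follows that the vectors of a maximal laminar family of tight sets span the vectors of all tight sets. There are only $|T|$ degree constraints, so we obtain the following; compare [13, Lemma 4.1].

**Lemma 4.1** *There is a laminar family $\mathcal L$ of tight sets such that the vectors $\chi(S)$, $S\in\mathcal L$, are linearly independent and $|A|\le|\mathcal L|+|T|$.*

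A laminar family of non-empty subsets of $V$ has fewer than $2n$ members, so $|A|\le3n$.

The *children* of $S\in\mathcal L$ are the maximal members of $\mathcal L$ properly contained in $S$. Call $S\in\mathcal L$ *pure* if every edge of $A$ that enters a child of $S$ also enters $S$. Call $S$ *white* if $S\cap T=\emptyset$. Let $p$ be the number of pure sets, and let $m$ be the number of inclusion maximal white sets.

The maximal white sets are tight and pairwise disjoint. An edge that enters a child of $S$ but not $S$ has its tail in $S$. So every white set is pure, and $m\le p$.

**Claim 4.2** *$p\le x(A)$ and $p\le|A|/2$.*

**Proof:** For a pure set $S$, let $I_S$ be the set of edges of $A$ that enter $S$ and enter no child of $S$. The characteristic vector of $I_S$ is $\chi(S)-\sum_R\chi(R)$, where $R$ ranges over the children of $S$. By linear independence $I_S\ne\emptyset$, and by tightness $x(I_S)$ is an integer. Since $0<x_e<1$ for all $e$, we get $x(I_S)\ge1$ and $|I_S|\ge2$.

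If $e\in I_S$, then $S$ is the minimal member of $\mathcal L$ that contains the head of $e$. So the sets $I_S$ are pairwise disjoint, and the claim follows. $\square$

**Claim 4.3** *At most $m+|T|-1$ members of $\mathcal L$ are not pure.*

**Proof:** A set that is not pure is not white, so each of its white children is a maximal white set. Hence at most $m$ non-pure sets have a white child.

Now let $S$ be a non-pure set with no white child. Some edge of $A$ enters a child $R$ of $S$ from a node $u\in(S\setminus R)\cap T$. Since $R$ is not white, it contains a node $u'\in T$. No child of $S$ contains both $u$ and $u'$. Thus $|S\cap T|\ge2$, and $S'\cap T\neq S\cap T$ for every $S'\in\mathcal L$ properly contained in $S$.

The sets $S\cap T$ that arise in this way are therefore distinct. They form a laminar family on $T$ whose members have at least two elements, and such a family has at most $|T|-1$ members. $\square$

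By Lemma 4.1 and Claim 4.3, $|A|\le(p+m+|T|-1)+|T|$, which is (2). This completes the proofs of Theorems 3.1, 1.4, and 1.2.

## 5 Hardness (Proof of Theorems 1.1 and 1.3)

Both reductions use paths from $r$ to a target node $t$, with $k$ edges from $t$ back to each internal node of these paths. The back edges supply the internal nodes once $t$ is supplied, but they do not help to reach $t$. So every solution of positive value contains a whole path to $t$, and pays for it at all its internal nodes.

Call a node $v$ *$k$-supplied* in a subgraph if at least $k$ edges enter every $S\subseteq V\setminus\{r\}$ that contains $v$.

**Fact 5.1** *A node $v$ that has $k$ entering edges with $k$-supplied tails is $k$-supplied.*

Indeed, a set that contains $v$ either contains one of these tails or is entered by all $k$ edges.

### 5.1 Unrestricted weights

Let $\varphi$ be a 3-CNF formula with $N$ clauses, and let $k=N^{\lceil3/\varepsilon\rceil}$. We build the following graph.

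- For each clause there is a target node. For each occurrence $a$ of a literal in the clause there is a path $P_a$ from $r$ to this target. The paths are internally disjoint, and consecutive nodes of a path are joined by $k$ parallel edges of weight $1$.
- For each pair $a,a'$ of occurrences of opposite literals there is a *sink*. It has $k$ private *feeders* on $P_a$ and $k$ private feeders on $P_{a'}$. Each feeder has one edge of weight $k$ to its sink. The feeders are the only internal nodes of the paths.
- Each target has $k$ parallel edges of weight $1$ to every feeder on its paths.

Let $B$ be the set of feeders, and let $b\equiv k$. Then $n=O(N^2k)$, so $k\ge n^{1-\varepsilon}$ for large $N$.

Suppose that $\varphi$ has a satisfying assignment, and choose a true occurrence in each clause. Take all edges of the chosen paths, all edges leaving the targets, and the sink edges of all feeders that are not on chosen paths. The bounds hold. The targets are $k$-supplied, and hence so are the feeders. Each sink has an unchosen path among its two paths, so it is $k$-supplied too. Thus $\mathsf{opt}\ge k$.

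Conversely, let $F$ be feasible and of value at least $1$. A simple path from $r$ to the target of a clause follows one of the paths $P_a$ of this clause. Choose such an occurrence $a$ in every clause. Each feeder on $P_a$ uses an edge of weight $1$, so it cannot use its sink edge. Every sink is entered by an edge of $F$, so no two chosen occurrences are opposite. Hence $\varphi$ is satisfiable. This proves Theorem 1.1.

### 5.2 Light instances

A Label Cover instance consists of a simple bipartite graph with parts $U$ and $Z$, alphabets $\Sigma$ and $\Sigma'$, and a map $\pi_{uz}:\Sigma\to\Sigma'$ for each edge $uz$. A labeling of $U$ by $\Sigma$ and of $Z$ by $\Sigma'$ satisfies $uz$ if $\pi_{uz}$ maps the label of $u$ to the label of $z$. We use the following consequence of the PCP theorem [1] and parallel repetition [15]. For every fixed $q$ there are fixed alphabets for which it is NP-hard to distinguish YES instances, where some labeling satisfies all edges, from NO instances, where no labeling satisfies more than a $1/q$ fraction of them.

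Fix $q\ge3$. An *item* is a pair $(u,\sigma)\in U\times\Sigma$. A *selection* is a set that contains exactly one item $(u,\sigma)$ for each $u\in U$. A *conflict* is a sequence of $q$ items $(u_1,\sigma_1),\dots,(u_q,\sigma_q)$ such that the $u_i$ are distinct neighbors of some $z\in Z$ and the values $\pi_{u_iz}(\sigma_i)$ are distinct.

**Lemma 5.2** *In a YES instance, some selection contains at most one item of every conflict. In a NO instance, every selection contains all the items of some conflict.*

**Proof:** For the first statement, take the labels of $U$ in a labeling that satisfies all edges. For the second, suppose that a selection contains no conflict. Then the selected labels of the neighbors of each $z$ are mapped to at most $q-1$ distinct values. Labeling each $z$ by the most frequent of these values satisfies at least a $1/(q-1)$ fraction of the edges. $\square$

**The construction.** Let $N$ be the size of the Label Cover instance, and let $k=Nq(q\beta-2)$. The following edges have weight $1$.

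- For each $u\in U$ there is a target $t_u$. For each item $(u,\sigma)$ there are $k$ paths from $r$ to $t_u$, called the *tracks* of this item. All tracks are edge-disjoint and internally disjoint.
- There is a *sink* $s$ for each choice of a conflict $(a_1,\dots,a_q)$, tracks $P_1,\dots,P_q$ of $a_1,\dots,a_q$ respectively, and a second conflict $(a'_1,\dots,a'_q)$, possibly equal to the first. For each pair $i,j\in\{1,\dots,q\}$, the sink $s$ has $N$ private *feeders* that lie on $P_i$ and have *color* $a'_j$. Each feeder has $\beta$ parallel edges to its sink. The feeders are the only internal nodes of the tracks.
- Each $t_u$ has $k$ parallel edges to every feeder on a track that ends at $t_u$.

Let $B$ be the set of feeders, and let $b\equiv\beta$. For $\gamma=1$ this is the whole instance. For $\gamma=2$ we add the following.

- There is a *guard* for each $u\in U$ and each set $Y$ that consists of exactly one feeder of each color $(u,\sigma)$, $\sigma\in\Sigma$. Every node of $Y$ has $k$ parallel edges to this guard. The guard edges have a common positive weight, chosen so that their total weight is at most $1$.

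The instance is $\beta$-light. Since $q$, $\beta$, and $|\Sigma|$ are constants, its size is polynomial in $N$. As $k\ge N$, we have $k\ge n^\eta$ for a constant $\eta>0$.

**Claim 5.3** *For a YES instance, $\mathsf{opt}\ge k$.*

**Proof:** Let $Q$ be the selection given by Lemma 5.2. Take all tracks of the items in $Q$ and all edges leaving the targets. If $\gamma=2$, also take all guard edges of the feeders whose color is in $Q$. At each feeder take its $\beta$ sink edges, but omit one if it lies on a taken track, and omit one more if $\gamma=2$ and its color is in $Q$. This is possible because $\beta\ge\gamma$, and all bounds hold.

The targets are $k$-supplied by their tracks, and hence all feeders are $k$-supplied. Every guard has a feeder whose color is in $Q$, so it is $k$-supplied. A sink has $Nq^2$ feeders. By the choice of $Q$, at most $Nq$ of them lie on taken tracks, and at most $Nq$ have their color in $Q$. So at least $Nq^2\beta-2Nq=k$ taken edges enter the sink, and it is $k$-supplied. $\square$

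**Claim 5.4** *For a NO instance, $\mathsf{opt}\le Nq^2(\beta-\gamma)$.*

**Proof:** Let $F$ be feasible and of value at least $1$. Every simple path from $r$ to a target is a track. So there is a selection $Q$ such that $F$ contains a track $P_a$ of every $a\in Q$.

If $\gamma=1$, let $Q'=Q$. If $\gamma=2$, then for each $u$ there is a color $(u,\sigma)$ such that every feeder of this color has a guard edge in $F$. Otherwise we could pick in each color $(u,\sigma)$ a feeder with no guard edge in $F$, and no edge of $F$ would enter the guard of these feeders. Let $Q'$ be a selection of such colors.

By Lemma 5.2 there are conflicts $(a_1,\dots,a_q)$ in $Q$ and $(a'_1,\dots,a'_q)$ in $Q'$. Let $s$ be the sink of these conflicts and the tracks $P_{a_1},\dots,P_{a_q}$. Every feeder of $s$ uses a track edge of weight $1$. If $\gamma=2$, it also uses a guard edge of positive weight. So it uses at most $\beta-\gamma$ sink edges, and at most $Nq^2(\beta-\gamma)$ edges of $F$ enter $s$. $\square$

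The bound in Claim 5.4 equals $k\cdot q(\beta-\gamma)/(q\beta-2)$. This is $0$ if $\beta=\gamma$, and it is at most $(\rho+\varepsilon)k$ if the constant $q$ is large enough. This proves Theorem 1.3.

**Remark:** The upper bounds on $\mathsf{opt}$ in both reductions use only reachability and the degree bounds. They therefore remain valid if edges may be used repeatedly. Also, for unit weights and $\beta=1$ the graph can be made simple. In this case all parallel edges come in bundles of $k$ edges $vz$ with $v\notin B$. Replace each bundle by $k$ new unconstrained nodes that form a complete directed graph together with $v$, and give each new node an edge to $z$. This preserves both $\mathsf{opt}\ge k$ and $\mathsf{opt}=0$.

## 6 An additive gap of 2 (Proof of Proposition 1.6)

We use graphs of the following form. The nodes outside $B$ form a tree rooted at $r$. Each of them has one edge to each of its children and two parallel edges to its parent. Each node of $B$ has a *home* in the tree, from which it receives two parallel edges. All these edges are called *free*. The remaining edges, called *links*, go from $B$ to tree nodes. For a tree node $z\ne r$, let $S_z$ consist of the subtree rooted at $z$ and the nodes of $B$ whose home is in this subtree.

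**Lemma 6.1** *A non-negative vector that equals $1$ on the free edges satisfies the cut constraints of $f_2$ if, and only if, the links entering each set $S_z$ have total value at least $1$.*

**Proof:** Exactly one free edge enters $S_z$, so the condition is necessary. Conversely, let $\emptyset\ne S\subseteq V\setminus\{r\}$ be entered by at most one free edge. Then $S$ contains the home of each of its nodes in $B$, and all children of each of its tree nodes. Its tree nodes thus form a union of full subtrees. Each maximal one is entered by a free edge, so there is exactly one, rooted at some $z$. Then $S\subseteq S_z$, and every link that enters $S_z$ also enters $S$. $\square$

The instance has a node $g\in B$ with home $r$, and $30$ copies of the following gadget. The copies share only $r$ and $g$.

The tree contains a path $r=p_0,p_1,\dots,p_7$. For $i=1,2,3$, the node $p_{i-1}$ has a further child $z_i$, the node $z_i$ has a child $z_i'$, and $r$ has a child $s_i$. The nodes of $B$ in the gadget are

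$$(y_1,\dots,y_7)=(u_1,u_2,u_3,v_1,v_2,v_3,c).$$

The home of $u_i$ is $z_i$, and the home of $y_j$ is $p_{j-1}$ for $j\ge4$. The bounds are $b(g)=28$, $b(c)=2$, and $b(u_i)=b(v_i)=1$. Table 2 lists all the links and their values. Exactly two links enter each set $S_z$.

| $z$ | the links entering $S_z$ | their values |
|---|---|---|
| $p_j$, $1\le j\le7$ | $g\to p_7$ and $y_j\to p_j$ | $0.9$ and $0.1$ |
| $z_i$ | $c\to z'_i$ and $v_i\to z_i$ | $0.62$ and $0.38$ |
| $z'_i$ | $c\to z'_i$ and $u_i\to z'_i$ | $0.62$ and $0.38$ |
| $s_i$ | $u_i\to s_i$ and $v_i\to s_i$ | $0.5$ and $0.5$ |

Table 2: The links of one copy of the gadget, for $i=1,2,3$.

The fractional outdegrees are $27$ at $g$, $1.96$ at $c$, and $0.98$ at $u_i$ and $v_i$. By Lemma 6.1, $P(f_2,b-1/50)\ne\emptyset$.

Suppose that $(V,F)$ is $2$-edge-outconnected from $r$ and that $|\delta_F(v)|\le b(v)+1$ for all $v\in B$. Then $F$ contains a link entering each set $S_z$. Since $|\delta_F(g)|\le29$, in some copy the link $g\to p_7$ is missing. In this copy $F$ contains all seven links $y_j\to p_j$.

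The node $c$ has at most two further links in $F$, so $c\to z'_i$ is missing for some $i$. Hence $F$ contains $v_i\to z_i$ and $u_i\to z'_i$. Now $u_i$ and $v_i$ have two links each, so neither can have its link to $s_i$. Thus no link of $F$ enters $S_{s_i}$, a contradiction. This proves Proposition 1.6.
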